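# Minimal Fluctuations around the Cournot–Nash Equilibrium for Players Who See Only Their Marginal Utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marsili and Zhang showed that gradient play in a Cournot game amplifies the variance of individual errors by a factor of order $n$, the number of players. We determine how much of this amplification can be removed. We consider the linear game in discrete time, with independent Gaussian errors and players who observe only their own marginal utility. Their rules may be nonlinear, random, time dependent and different from one another. If the mean square fluctuation of the price is at most $P$ times its smallest possible value, the least amplification is of order $1+\ln(1+n\ln P)/\ln P$, uniformly in $n$ and $P$. It is thus of order $n$ for $P=1$, and of order $\ln n$ for every fixed $P>1$. For $1/n\ll P-1\ll1$ we find its exact asymptotics. In this range linear rules are asymptotically optimal up to $P-1=n^{-1/2}$. Beyond that scale nonlinear rules gain a factor which rises to two.

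---

A Nash equilibrium is a useful prediction only if players who make small mistakes stay close to it. Marsili and Zhang [1] observed that this can fail under competition. They let $n$ Cournot firms climb the gradients of their profits in the presence of noise of strength $D$. The price then fluctuates little, but each output acquires a variance of order $nD$. The cause is a family of soft modes, which move production between firms without changing its total. A sequel [2] treats more general utilities and unequal adjustment rates.

Is this weak stability a property of the game, or only of gradient play? The answer is not obvious, because memory can change the stability of an equilibrium. Obstructions to convergence that hold for memoryless rules [3] disappear when players have auxiliary variables [4,5]. The closest results we know on the size of fluctuations are those of Mohammadi, Razaviyayn and Jovanović [6], for two-step momentum methods with constant parameters on quadratic problems. With noise in the iterates, their bounds make the worst-case variance per coordinate at least of the order of the condition number, which for the Cournot game is $n+1$. General rules are harder to control, since players can signal to one another through the price. Nonlinear strategies may then beat linear ones, as in Witsenhausen's example [7]. For problems of that kind with two controllers, information theory has given bounds valid for all strategies [8].

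In this paper we prove such a bound for the $n$-player game, and we construct rules which attain its order. The factor $n$ of ref. [1] cannot be avoided if the price is to be as stable as possible. A slightly noisier price buys a large improvement, but a logarithm always remains unless the relative volatility of the price diverges.

As in ref. [1], player $i$ chooses a real number $x_i$ and receives

$$u_i=x_iV,\qquad V=1-\frac1n\sum_{j=1}^n x_j ,\qquad n\ge2 .$$

We call $V$ the price. The Nash equilibrium is $x_i=x_N=n/(n+1)$. In continuous time all fluctuations can be suppressed by speeding up the adjustment, so our question needs a finite reaction time. We therefore let the game be played in rounds, starting from the equilibrium:

$$x_i(t+1)=x_i(t)+\sqrt D\,[a_i(t)+\eta_i(t+1)].\tag{1}$$

Here $a_i$ is the intended adjustment and the errors $\eta_i(t)$ are independent standard Gaussians.

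Brackets denote expectations and bars denote averages over players. For $w\in\mathbb R^n$ we write $\|w\|^2=n^{-1}\sum_iw_i^2$ and $\operatorname{var}w=\|w\|^2-\bar w^2$. Put $N=n+1$ and $\xi_i=(x_i-x_N)/\sqrt D$. Then

$$\frac{\partial u_i}{\partial x_i}=-\frac{\sqrt D}{n}\,z_i,\qquad z_i=\xi_i+n\bar\xi .$$

The drift in ref. [1] uses this marginal utility and nothing else. We keep the same information and allow any use of it. A *rule* gives each $a_i(t)$ as a measurable function of $z_i(0),\dots,z_i(t)$ and of a public random variable $\omega$ independent of the errors. The function may depend on $i$, $t$, $n$ and $D$. A rule is *linear* if these functions are affine for each $\omega$. It matters that players do not see their errors directly, for otherwise they would simply undo them. Delayed disclosure of the outputs is treated at the end.

Let $\operatorname{Av}f_t=\limsup_{T\to\infty}T^{-1}\sum_{t=1}^Tf_t$. The *amplification* and the *volatility* of a rule are

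$$\mathcal A=\operatorname{Av}\langle\|\xi(t)\|^2\rangle,\qquad \mathcal P=\operatorname{Av}P_t,\qquad P_t=n\langle\bar\xi(t)^2\rangle .$$

The mean square deviation of an output is $\mathcal AD$, and that of the price is $\mathcal PD/n$. When $\langle\bar\xi\rangle=0$, the total utility falls below its Nash value by $\mathcal PD$. The loss of order $D$ found in ref. [1] thus corresponds to bounded $\mathcal P$. Since the latest errors cannot be anticipated, $\mathcal A\ge1$ and $P_t\ge1$.

Gradient play is the rule $a_i=-\Gamma z_i/n$. It multiplies $\bar\xi$ by $1-\Gamma N/n$ and the soft modes $\xi_i-\bar\xi$ by $1-\Gamma/n$. Stability requires $0<\Gamma<2n/N$, and then $\mathcal A\ge(n-1)/4$. The choice $\Gamma=n/N$ gives $\mathcal P=1$ and $\mathcal A=(n^2+n+1)/(2n+1)\le n$.

For $P\ge1$, let $A_n(P)$ be the infimum of $\mathcal A$ over all rules with $\mathcal P\le P$. Set

$$\ell=\ln P,\qquad B=\frac{\ln(1+n\ell)}{\ell},$$

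with $B=n$ when $\ell=0$.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $n\ge2$ and $P\ge1$,*

$$c\,(1+B)\le A_n(P)\le C\,(1+B).$$

**Theorem 2.** *Let $n\to\infty$ with $P=P(n)$ bounded and $n\ell\to\infty$. Put $\Lambda=\ln\min(n\ell,\sqrt n)$. Then*

$$(1-o(1))\,\frac\Lambda\ell\le A_n(P)\le(3+o(1))\,\frac\Lambda\ell .$$

*If also $\ell\to0$, then $A_n(P)\sim\Lambda/\ell$. For the infimum over linear rules, the same statements hold with $\Lambda=\ln(n\ell)$.*

The idea of the lower bounds is the following. To undo their errors, players must respond fully to $z_i$. But $z_i$ contains the common term $n\bar\xi$, of size $\sqrt n$, to which all of them respond together. Their total response can be small only if the path of the price lies in a thin set. Steering it there costs relative entropy, and a price of volatility $P$ supplies only about $\ell/2$ per round.

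We start with the thin set. Suppose each player applies a function to a single number, and all the numbers share an unknown offset. The players can then rarely reduce the spread of the numbers while preserving their mean. This is a quantitative relative of Le Cam's theorem that superefficiency occurs only on a null set [9].

**Lemma 1.** *Let $0<\theta<1$ and $\delta,\tau>0$. Let $\psi(v)=(\psi_1(v_1),\dots,\psi_n(v_n))$ with Borel functions $\psi_i$, and let*

$$F=\{v\in\mathbb R^n:\ \operatorname{var}\psi(v)\le\theta,\ \ |\overline{\psi(v)}-\bar v|\le\delta\}.$$

*If $v_i=\lambda+\gamma_i$ with independent $\lambda\sim\mathcal N(0,\tau^2)$ and $\gamma_i\sim\mathcal N(0,1)$, then*

$$\Pr(v\in F)\le C_\theta(\delta+n^{-1/2})(1+1/\tau).$$

*If the $\psi_i$ are affine and $\delta\le c_\theta$, then $\Pr(v\in F)\le C_\theta[(\delta+n^{-1/2})/\tau+1/n]$. The positive constants depend only on $\theta$.*

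*Proof.* Let $p(\lambda)$ be the probability of $F$ at fixed $\lambda$. Choose an integer $M\ge2$ and $\kappa\in(0,1/5)$, depending on $\theta$, such that

$$\frac{2\theta M}{M-1}+4\kappa^2\le2(1-5\kappa)^2 .$$

Let $h\ge h_0=2\delta/\kappa$. Take independent samples $v,v'$ with fixed offsets $\lambda,\lambda'$, where $\Delta=\lambda'-\lambda\in[h,\kappa]$. Call them *close* if both lie in $F$ and $\operatorname{var}(\psi(v')-\psi(v))\le2\theta M/(M-1)$. We claim that

$$\Pr(v,v'\text{ are close})\le4e^{-n\kappa^2h^2/4}.\tag{2}$$

By Gaussian concentration, except with probability $3e^{-n\kappa^2h^2/4}$,

$$\|v'-v\|\le\sqrt2\,(1+2\kappa),\qquad|\bar v'-\bar v-\Delta|\le\kappa\Delta .\tag{3}$$

Let $S=\overline{\psi(v')}-\overline{\psi(v)}$. A close pair satisfying (3) has $|S-\Delta|\le\kappa\Delta+2\delta\le2\kappa\Delta$. In particular $|S|\le2\kappa$, and so

$$\|\psi(v')-\psi(v)\|\le\sqrt2\,(1-5\kappa),\qquad S\ge(1-2\kappa)\Delta .\tag{4}$$

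Now condition on the $n$ unordered pairs $\{v_i,v_i'\}$. This fixes the two norms in (3) and (4), and we may assume that they obey those bounds. The signs $\epsilon_i$ of $v_i'-v_i$ remain independent. The Gaussian likelihood ratio shows that their means are $\tanh(\Delta|v_i'-v_i|/2)$. Also $S=n^{-1}\sum_i\epsilon_ib_i$, where the $b_i$ are fixed and $\|b\|=\|\psi(v')-\psi(v)\|$. By Cauchy–Schwarz, the conditional mean of $S$ is at most

$$\tfrac12\Delta\,\|b\|\,\|v'-v\|\le(1-3\kappa)\Delta .$$

By Hoeffding's inequality, $S$ exceeds its mean by $\kappa\Delta$ with probability at most $\exp(-n\kappa^2\Delta^2/2\|b\|^2)\le e^{-n\kappa^2h^2/4}$. This proves (2).

Next take $M$ offsets $\lambda_j$ with mutual distances in $[h,\kappa]$, and independent samples $v^j$. If all the samples lie in $F$, then

$$\sum_{j<l}\operatorname{var}\big(\psi(v^j)-\psi(v^l)\big)\le M\sum_j\operatorname{var}\psi(v^j)\le M^2\theta ,$$

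so some pair is close. Hence $\prod_jp(\lambda_j)\le2M^2e^{-n\kappa^2h^2/4}$. Put $c=\kappa^2/4M$. Since $2M^2\le3^M$, the set

$$U_h=\{\lambda:\ p(\lambda)>3e^{-cnh^2}\}$$

contains no $M$ points with mutual distances in $[h,\kappa]$.

It follows that $U_h$ meets any interval $I$ of length $\kappa$ in measure at most $2Mh$. Integrating over the levels of $p$,

$$\int_Ip(\lambda)\,d\lambda\le2M\int_0^3\Big(h_0+\sqrt{\ln(3/u)/cn}\Big)\,du\le C_\theta(\delta+n^{-1/2}).$$

Tile the line with such intervals. The maxima of the density of $\lambda$ on them sum to at most $1/\kappa+1/\tau$. This gives the first bound.

If the $\psi_i$ are affine, $F$ is convex. Then $p$ is log-concave, because marginals of log-concave functions are log-concave [10]. So $U_h$ is an interval, and its length is at most $Mh$ whenever $h_0\le h\le\kappa/M$. For $\delta\le\kappa^2/2M$, the same integration gives

$$\int_{\mathbb R}(p-u_0)_+\,d\lambda\le C_\theta(\delta+n^{-1/2}),\qquad u_0=3e^{-cn\kappa^2/M^2}\le C_\theta/n.$$

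The density of $\lambda$ is at most $1/\tau$, and the second bound follows. ∎

We apply this to a window of $m$ rounds, in which uncorrected errors would build up a variance $m$. Define

$$\varphi(m)=\operatorname{Av}\Pr\big(\operatorname{var}\xi(t)\le\theta m\big).$$

**Lemma 2.** *Consider a rule with $\mathcal P\le P$. Let $0<\theta<1$, $K\ge1$ and $1\le m\le n$. For a suitable constant $C'_\theta$, put*

$$\pi_m=C'_\theta K\sqrt P\,\big(n^{-1/2}+m/n\big).$$

*If $\pi_m<1$, then*

$$\varphi(m)\le\frac4{K^2}+\frac{(1+m/n)\,m\ell/2+3}{\ln(1/\pi_m)} .\tag{5}$$

*If the rule is linear and $K\sqrt{P/n}\le c_\theta$, the term $n^{-1/2}$ may be omitted from $\pi_m$.*

*Proof.* Fix a window and label its times $1,\dots,m$. Let $\mathcal F$ consist of $\omega$ and all earlier errors. Set

$$d_i(t)=\sum_{j=1}^t\eta_i(j),\qquad w_i=\xi_i-d_i,\qquad s_i=d_i+n\bar\xi .$$

Then $z_i=s_i+w_i$ and $w_i(t+1)=w_i(t)+a_i(t)$, while $w_i(1)$ is fixed by $\mathcal F$. By induction, $w_i(t)$ is a function of $\mathcal F$ and of $s_i(1),\dots,s_i(t-1)$ alone. We use these functions to define $w$ for arbitrary paths $s$.

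The differences $s_i-\bar s=d_i-\bar d$ do not depend on the rule. The mean is

$$\bar s(t)=N\bar d(t)+n\bar w(t)=N\bar\eta(t)+\bar d(t-1)+n[\bar\xi(t)-\bar\eta(t)].\tag{6}$$

Condition on $\mathcal F$ and on all the differences, which are independent of $\bar\eta(1),\dots,\bar\eta(m)$. By the first form of (6) and induction, $\bar s(t)$ equals $N\bar\eta(t)$ plus a function of the earlier values of $\bar s$. The conditional differential entropy of the path $\bar s$ is therefore exactly $\frac m2\ln(2\pi e\sigma^2)$, where $\sigma^2=N^2/n$.

In the second form of (6), the last two terms are independent of the first. Their mean squares are $(t-1)/n$ and $n(P_t-1)$. Using $(x+y)^2\le(1+n/m)x^2+(1+m/n)y^2$, we find that $\sigma_t^2=\langle\bar s(t)^2\rangle$ satisfies

$$n\le\sigma^2\le\sigma_t^2\le\sigma^2+(n+m)(P_t-1)+2 .\tag{7}$$

Compare the true law of $(\mathcal F,s)$ with a law $Q$ under which the players have no effect on the price. Under $Q$, we put $s_i(t)=d_i(t)+Y(t)$, where the $Y(t)\sim\mathcal N(0,\sigma_t^2)$ are independent of each other and of $(\mathcal F,d)$.

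The law of $\mathcal F$ and of the differences is unchanged. Under $Q$, the path $\bar s=\bar d+Y$ is independent of them and is a centred Gaussian vector. Its covariance obeys $\Sigma\ge\operatorname{diag}(\sigma_t^2)$ and $\Sigma_{tt}\le\sigma_t^2+1$. Hence $\langle\bar s^{\mathsf T}\Sigma^{-1}\bar s\rangle\le m$ under the true law, and $\det\Sigma\le\prod_t(\sigma_t^2+1)$. The relative entropy of the true law with respect to $Q$ thus satisfies

$$\mathcal H\le\frac12\sum_{t=1}^m\ln\frac{\sigma_t^2+1}{\sigma^2}\le\frac12\Big(1+\frac mn\Big)\sum_{t=1}^m\ln P_t+\frac32 .\tag{8}$$

The last step uses (7) and $1+(1+m/n)(P_t-1)+3/n\le P_t^{1+m/n}e^{3/n}$.

Put $\delta=K\sqrt{P/n}$ and consider the event

$$E=\big\{\operatorname{var}(s(m)+w(m))\le\theta m,\ \ |\bar w(m)|\le\delta\sqrt m\big\}.$$

To bound $Q(E)$, introduce the ramp $e(t)=t/m$. Write $d_i=\sqrt m\,\gamma_ie+d_i'$, where $\gamma_i=d_i(m)/\sqrt m$. The bridge $d_i'$ is independent of $\gamma_i$ and vanishes at time $m$. We may also write $Y=\sqrt m\,\lambda e+Y'$, with $\lambda\sim\mathcal N(0,n/m^2)$ independent of a Gaussian vector $Y'$. Indeed the covariance of the first term has norm at most $n\le\sigma_t^2$.

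Given $\mathcal F$, $Y'$ and the bridges, the path $s_i$ is an affine function of the single number $v_i=\lambda+\gamma_i$. Define $\psi_i(v_i)=v_i+w_i(m)/\sqrt m$, which is affine if the rule is linear. Then $s_i(m)+w_i(m)=\sqrt m\,\psi_i(v_i)+Y'(m)$, so $E$ is the event $v\in F$. Lemma 1 with $\tau=\sqrt n/m$ gives $Q(E)\le\pi_m$ in both cases.

Relative entropy does not increase when we record only whether $E$ occurs. Therefore

$$\Pr(E)\,\ln(1/\pi_m)\le\mathcal H+\ln2 .$$

Under the true law, $\operatorname{var}(s(m)+w(m))=\operatorname{var}\xi(m)$. Moreover $\langle\bar w(m)^2\rangle\le2(P_m+m)/n\le4mP_m/n$. Chebyshev's inequality gives

$$\Pr(\operatorname{var}\xi(m)\le\theta m)\le\Pr(E)+\frac{4P_m}{K^2P}.$$

Average over the position of the window, using (8) and $\operatorname{Av}\ln P_t\le\ell$. This proves (5). ∎

*Proof of the lower bound in Theorem 1.* Take $\theta=1/2$, $K=4$ and a small absolute constant $\nu\le1/64$. If $B<1/\nu$, the bound $\mathcal A\ge1$ suffices. Otherwise let $m=\lfloor\nu B\rfloor$ and $H=\ln(1+n\ell)=\ell B$.

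We have $n\ge B\ge1/\nu$ and $\ell\le\nu H$. Since $H\le\ln n+\ell$, also $H\le2\ln n$. Hence

$$\sqrt P\le e^{H/16},\qquad n^{-1/2}\le\nu^{1/4}e^{-H/8},\qquad\frac mn\le\frac{\nu H}{e^H-1}\le\nu e^{-H/2},$$

where $H/(e^H-1)$ means $1$ at $H=0$. For $\nu$ small enough,

$$\ln(1/\pi_m)\ge H/16+12\ge4(m\ell+3).$$

Then (5) gives $\varphi(m)\le1/2$, and $\mathcal A\ge m/4\ge\nu B/8$. ∎

*Proof of the lower bounds in Theorem 2.* Fix $\theta$ and $K$, and let $m_*=2\Lambda/\ell$, which tends to infinity. For $m\le m_*$ we have $m/n\le2\Lambda e^{-\Lambda}\to0$. In the general case $n^{-1/2}\le e^{-\Lambda}$, and in the linear case this term is absent. So $\ln(1/\pi_m)\ge(1-o(1))\Lambda$, and uniformly in $m\le m_*$,

$$\varphi(m)\le4/K^2+m/m_*+o(1).$$

Any $x\ge0$ satisfies $x\ge\theta\sum_{m\ge1}\mathbf 1\{x>\theta m\}$. Therefore

$$\mathcal A\ge\theta\sum_{m\le m_*}(1-\varphi(m))\ge\theta m_*\big(\tfrac12-4/K^2-o(1)\big).$$

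Let $\theta\to1$ and $K\to\infty$. ∎

We now construct rules which match these bounds. They are deterministic and the same for all players. Each player adds to the gradient step a private register $q_i$:

$$a_i=-(z_i+q_i)/N .$$

As in ref. [1], we separate the mean from the soft modes. Let $y_i=\xi_i-\bar\xi=z_i-\bar z$, $r_i=q_i-\bar q$, $\zeta_i=\eta_i-\bar\eta$ and $\rho=n/N$. Since $\bar z=N\bar\xi$, eq. (1) becomes

$$\bar z(t+1)=-\bar q(t)+N\bar\eta(t+1),\qquad y_i(t+1)=\rho y_i(t)-r_i(t)/N+\zeta_i(t+1).\tag{9}$$

In particular $P_{t+1}=1+n\langle\bar q(t)^2\rangle/N^2$. A round with $q=0$ will be called *idle*.

The register follows a momentum recursion whose coefficient exceeds one:

$$q_i(t)=\alpha q_i(t-1)+\beta z_i(t),\qquad\beta=\alpha-1/\alpha,\qquad\mu:=\alpha e^{-5/n}>1 .\tag{10}$$

This recursion is unstable in isolation, but the market stabilizes its mean. Indeed (9) gives

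$$\bar q(t)=\bar q(t-1)/\alpha+\beta N\bar\eta(t).\tag{11}$$

Only the private part $r_i$ grows, and it is what player $i$ needs to learn. The device is the Schalkwijk–Kailath feedback code [11], in the control form given by Elia [12].

The response $(h,g)$ of $(y_i,r_i)$, $j$ rounds after a perturbation, is conveniently written with $f=h+g$:

$$h(j+1)=h(j)-\frac{f(j)}N,\qquad f(j+1)=\Big(\alpha-\frac{1+\beta}N\Big)f(j)+\Big(1-\frac1\alpha\Big)h(j).\tag{12}$$

A unit error gives $(h,g)=(1,\beta)$ at $j=0$. Note that $\alpha-(1+\beta)/N\ge\alpha(1-2/N)\ge\mu$. So $f$ grows at least by the factor $\mu$ as long as $h\ge0$. Thus $h$ decreases, and $1-h(j)\ge(\mu^j-1)/[N(\mu-1)]$, up to the first index $j_0$ with $h(j_0)\le0$. Use this at $j=j_0-1$, together with $\mu-1\le\mu\ln\mu$. We obtain

$$k_0:=j_0+1\le3+\frac{\ln(1+N\ln\mu)}{\ln\mu}.\tag{13}$$

A *long burst* consists of rounds $0,\dots,k_0-1$. The players set $q_i(0)=0$ and then follow (10). In the last round they multiply $q_i$ by the constant $N\rho h(j_0-1)/g(j_0-1)\in(0,1]$, which makes $h(j_0)$ exactly zero.

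Since $r_i(1)=\beta y_i(1)$, everything that happened up to time $1$ is erased from $y_i(k_0)$. All responses remain in $[0,1]$. By (11),

$$\langle\bar q^2\rangle\le\frac{\beta^2N^2}{n(1-\alpha^{-2})}=(\alpha^2-1)\frac{N^2}n ,$$

so $P_t\le\alpha^2$ throughout the burst.

*Proof of the upper bound in Theorem 1, and in Theorem 2 for linear rules.* Fix an integer $J\ge1$ and set $\alpha^2=1+J(P-1)$. Alternate long bursts with $(J-1)k_0$ idle rounds. This is a linear rule with $\mathcal P\le P$. At $j$ rounds after the end of the latest completed burst, $y_i$ is a sum of at most $k_0+j$ independent errors with coefficients in $[0,1]$. Averaging over $0\le j<Jk_0$,

$$\mathcal A\le(1+J/2)\,k_0+P/n .\tag{14}$$

For Theorem 1 we may assume $P\le n$, because $A_n$ is nonincreasing and $B\le2$ at $P=n$. If $n\ell<20$, then $B\ge n/7$ and gradient play suffices. Otherwise take $J=1$. Then $\ln\mu\ge\ell/4$, so $k_0\le3+4B$ and $\mathcal A\le6(1+B)$.

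Under the hypotheses of Theorem 2, eq. (13) gives $k_0\le(1+o(1))\ln(n\ell)/\ln\alpha$. The choice $J=1$ yields the constant $3$. If $\ell\to0$, then $\ln\alpha\sim J\ell/2$. The constant is then $1+2/J$, and $J$ is arbitrary. ∎

It remains to replace $\ln(n\ell)$ by $\ln\sqrt n$ when the latter is smaller. A long burst in effect measures the whole common part of $z_i$. But the $z_i$ are close to one another, so it is enough to know this part modulo a length somewhat larger than their spread. Reduction modulo a lattice serves a similar purpose in distributed averaging [13]. Here the players must also agree on where to place the lattice, and they do so by voting through the price.

*Proof of the upper bounds in Theorem 2 for general rules.* Put $L=\ln n$. If $\ell<L^4/\sqrt n$, then $\ln(n\ell)\le(1+o(1))\Lambda$ and the linear rule suffices. Assume therefore $\ell\ge L^4/\sqrt n$, so that $\Lambda=L/2$. Fix integers $J\ge1$ and $R\ge2$, and set

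$$\alpha^2=1+\frac{JR(P-1)}{R+3},\qquad k=1+\Big\lceil\frac{L/2+3\ln L}{\ln\alpha}\Big\rceil,\qquad W=\frac{L^2}{\sqrt\ell}.$$

Below, $n$ is large, and constants may depend on $J$, $R$ and the bound on $P$. The length $k$ is of order $L/\ell$, and both $\alpha^k$ and $\mu^k$ are of order $\sqrt nL^3$.

We need two more facts about (12). First, start from $(h,g)=(1,0)$ or $(1,\beta)$. While $h\in[0,1]$ we have $0\le f(j)\le C\alpha^j$. Hence, for $j\le k$,

$$0\le1-h(j)\le C\alpha^k/(n\ell)\le C/L .\tag{15}$$

Second, let $\tilde h$ be the response starting from $(0,1)$. Again $f(j+1)\ge\mu f(j)$, by induction. Indeed the earlier inequalities give $0\le-\tilde h(j)\le f(j)/[N(\mu-1)]$. Since $1-1/\alpha\le2(\mu-1)$, it follows that $f(j+1)\ge\alpha(1-4/N)f(j)\ge\mu f(j)$. So $\tilde h$ decreases, and $G=-1/\tilde h(k-1)$ satisfies

$$0<GW\le\frac{N(\mu-1)W}{\mu^{k-1}-1}\le\frac{C\sqrt{n\ell}}L .\tag{16}$$

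A *short burst* consists of rounds $0,\dots,k-1$, played as follows.

- In round $0$, player $i$ votes by setting $q_i(0)=\pm\sqrt nL^{1/4}$. The sign is plus if and only if $z_i(0)$ is at distance at least $W/4$ from $W\mathbb Z$.
- In round $1$, the player sets $o_i=0$ if $z_i(1)<0$, and $o_i=W/2$ otherwise. The register becomes $q_i(1)=G\,[(z_i(0)-o_i)\bmod W]$, which lies in $[0,GW)$.
- The remaining rounds follow (10).

A *cycle* consists of $R$ short bursts and then one long burst, each preceded by $(J-1)k$ idle rounds. By (13) we have $k_0\le3k$, and we pad the long burst with idle rounds to length $3k$. Cycles are repeated indefinitely. The long burst erases from $y$ all that came before it, so it is enough to analyse one cycle.

By (11) and (16), the sum of $P_t-1$ over a short burst is at most

$$\sqrt L+\frac{(GW)^2}{n(1-\alpha^{-2})}+(\alpha^2-1)k=(\alpha^2-1)k+O(\sqrt L).$$

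The sum over a cycle is then at most $JRk(P-1)+O(\sqrt L)$. The cycle is longer than $J(R+1)k$, and $k(P-1)\ge cL$. Hence $\mathcal P\le P$.

To bound $\mathcal A$, consider an ideal process $y^*$. It obeys the same linear equations as $y$, except that $r_i(0)=0$ and $r_i(1)=Gy_i^*(0)$ in every short burst. By (15) and the choice of $G$, the coefficient of $y_i^*(0)$ stays in $[-1,1]$ during such a burst and is $O(1/L)$ at its end. So $y_i^*$ is a centred Gaussian. At $j$ rounds after the end of the latest completed burst, its variance is at most $k+j+o(k)$ if that burst was short, and at most $3k+j$ if it was long.

Call a short burst *successful* if all the $o_i$ agree and all the $z_i(0)$ lie in one cell of the lattice $o_i+W\mathbb Z$. Then $r_i(1)=Gy_i(0)$ exactly. The votes themselves move $y_i$ by at most $2L^{1/4}/\sqrt n$. Hence $|y_i-y_i^*|=o(1)$ up to time $1$ of the first unsuccessful burst, and throughout the cycle if there is none.

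Consider the following conditions, the first for all players and times in the cycle, the other two for all its short bursts:

$$|y_i^*|\le W/10,\qquad|\bar z(1)|\ge W/8,\qquad|N\bar\eta(1)|<\sqrt nL^{1/4}.\tag{17}$$

The first fails with probability at most $Cnke^{-cL^3}$. By (9), the second fails with probability at most $CW/\sqrt n\le Cn^{-1/4}$. The third fails with probability at most $Ce^{-\sqrt L/8}$.

Under (17) every short burst succeeds. To see this, suppose the earlier ones did, so that $|y_i|<W/8$ at times $0$ and $1$. Every $z_i(1)$ then has the sign of $\bar z(1)$, and all players choose the same lattice. If the vote is unanimous, this sign is opposite to the vote, by (9) and the third condition. Every $z_i(0)$ is then at distance at least $W/4$ from the chosen lattice. If the vote is divided, each of the two lattices is at distance at least $W/4$ from some $z_i(0)$. In either case all the $z_i(0)$ lie in one cell, because they differ by less than $W/4$.

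Whatever the outcome of the votes, $|r_i(1)|\le GW$, and its effect on $y_i$ is at most $W$. So $y_i$ is always a centred Gaussian of variance $O(k)$ plus a term bounded by $R(W+1)$, and $\langle y_i^4\rangle\le CW^4$. By Cauchy–Schwarz, the failure of (17) contributes at most $CW^2e^{-\sqrt L/16}=o(k)$ to $\langle y_i^2\rangle$.

Of the $R+1$ intervals between ends of bursts, $R-1$ follow a short burst and have length $Jk$. The other two have length and variance at most $(J+4)k$. Therefore

$$\mathcal A\le\big(1+C_0/R+o(1)\big)(1+J/2)\,\frac{\Lambda}{\ln\alpha},$$

with $C_0$ absolute. Taking $J=1$ and letting $R\to\infty$ gives the constant $3$. If $\ell\to0$, letting $R\to\infty$ and then $J\to\infty$ gives the constant $1$. ∎

The logarithm does not depend on outputs being hidden forever. Suppose all outputs are published with a lag $T_0\ge1$, so that $a_i(t)$ may also depend on the whole vector $x(t')$ for $t'\le t-T_0$. Then *Theorem 1 holds with $B$ replaced by $\min(B,T_0)$.* For $m\le T_0$, everything published during a window is determined by $\mathcal F$. Lemma 2 is thus unchanged, and the lower bound follows with $m=\lfloor\nu\min(B,T_0)\rfloor$. Conversely, the players can reconstruct past errors from the published outputs and use

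$$a_i(t)=-z_i(t)/N-\rho^{T_0+1}\zeta_i(t-T_0),$$

with $\zeta_i=0$ before time $1$. The added terms sum to zero, so $\mathcal P=1$. Only the last $T_0+1$ errors survive in $y_i$, so $\mathcal A\le T_0+2$. Disclosure therefore improves the order of the fluctuations only if its lag is much shorter than $B$.

We have determined, up to absolute constants, how far the amplification found by Marsili and Zhang can be reduced by players who see only their marginal utility. When the price is as stable as possible, the order $nD$ holds for every rule. When its mean square fluctuation may exceed the minimum by a fixed factor $P>1$, the least variance of an output lies between $(\frac12-o(1))D\ln n/\ln P$ and $(\frac32+o(1))D\ln n/\ln P$. We have not found the exact constant for fixed $P$, and our proofs do not cover a nonlinear price or the constraint $x_i>0$. The rules we construct are designed jointly, and we do not claim that selfish players would adopt them. The lower bounds hold whatever the players' motives.
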